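# The Precision Cost of Preconditioning with Black-Box Euclidean Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preconditioned method solves $Ax=b$ through approximate solves in a matrix $B$ with $\frac12B\preceq A\preceq 2B$. We determine the total precision $\sum_t\log(1/\delta_t)$ that any randomized algorithm must request when the inner solver is a black box with relative Euclidean tolerances $\delta_t\le\frac12$. Suppose that $B$ has spectrum in $[1,\kappa]$, that the dimension is unrestricted, and that $2\kappa^\alpha\log(1/\varepsilon)$ exact products with $A$ and $B$ are allowed, for a fixed $0\le\alpha<\frac12$. As $\kappa\to\infty$ and $\varepsilon\to0$, the worst-case precision needed for relative $B$-norm error $\varepsilon$ is
$$(1+o(1))\,\theta\,(1-2\alpha)\log\kappa\cdot\log_3(1/\varepsilon).$$
Here $\theta=\frac12$ if the solver controls either its forward error or its residual, and $\theta=\frac14$ if it controls both. The factor $\log\kappa$ disappears if the solver controls both and is also a linear map.

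## 1 Introduction

The corrected Fast Quadratic Solver (FQS) of Agarwal, Bullins and Hazan (2017, Erratum) uses two norms. Its outer iteration makes progress in the norm $\|x\|_B=\sqrt{x^\top Bx}$, while the accuracy of its inner solves is specified in the Euclidean norm. The two can differ by a factor $\sqrt\kappa$, so every inner solve is run to high accuracy. On normalized data, FQS makes $O(\log(\kappa/\varepsilon))$ calls and requests $O(\log(\kappa/\varepsilon))$ digits in each.

Converting between the norms at every step looks wasteful. One might hope that a better outer method could pay for the conversion once, so that the two logarithms add. We show that no outer method can do this, and we find the exact price.

We call $\log(1/\delta)$ the *precision* of a solve with relative tolerance $\delta$. For a linearly convergent inner method, precision is the natural measure of work. Section 2 gives the formal model. In both theorems below, $\alpha\in[0,\frac12)$ is fixed and the dimension is unrestricted.

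**Theorem 1.** *Allow $2\kappa^\alpha\log(1/\varepsilon)$ products with $A$ and $B$. As $\kappa\to\infty$ and $\varepsilon\to0$, at any relative rates, the least total precision that guarantees relative $B$-norm error $\varepsilon$ is*
$$(1+o(1))\,\theta\,(1-2\alpha)\log\kappa\cdot\log_3(1/\varepsilon).$$
*We have $\theta=\frac12$ for a black-box solver that controls only its forward error or only its residual, even if it is linear. We have $\theta=\frac14$ for a black-box solver, not necessarily linear, that controls both.*

FQS also measures its final error in the Euclidean norm. Matching the inner and final norms does not help.

**Theorem 2.** *Allow $8\kappa^\alpha\log(\kappa/\varepsilon)$ products. For all sufficiently large $\kappa$ and all $\varepsilon\le\frac15$, the least total precision that guarantees relative Euclidean error $\varepsilon$ is $\Theta_\alpha(\log\kappa\cdot\log(\kappa/\varepsilon))$ for each kind of solver in Theorem 1.*

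Thus a single correct digit of the solution costs order $\log^2\kappa$ digits from the inner solver. When $\varepsilon\ge\kappa^{-O(1)}$, the squared logarithm of FQS is optimal in this model.

### 1.1 Overview of Techniques

- We construct a *barrier*. This is a system in $B$ whose solution has nearly all of its $B$-norm in a direction that stays hidden until precision about $\theta\log\kappa$ has been spent.
- For one error criterion, the barrier is a tridiagonal matrix with a single small eigenvalue. For both criteria, we exploit the fact that the weight $\lambda$ defining the $B$-norm is not the square of a polynomial. A component can be negligible in $\|p(B)\cdot\|$ for every low-degree $p$ and still dominate the $B$-norm.
- We connect many barriers in series through $A$, so that each must be passed before the next becomes visible. The solution shrinks by only a factor of about $3$ per barrier.

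### 1.2 Comparison with Related Work

*Inner-Outer Iterations*: Golub and Overton (1988), Golub and Ye (1999) and Notay (2000) analyze Chebyshev and conjugate gradient methods with inexact preconditioning. Güttel and Nyman (2026) give recent bounds for flexible GMRES. It is standard that a small constant relative error in the $B$-norm suffices, and converting norms then gives total precision $O(\log\kappa\log(1/\varepsilon))$.

Giladi, Golub and Keller (1998) optimize the sequence of tolerances for the Chebyshev iteration. Knyazev and Lashuk (2007) show that a variable preconditioner can slow conjugate gradients to the rate of steepest descent. These results concern particular outer methods. We know of no earlier lower bound on total precision that covers all of them.

*Oracle Lower Bounds*: Chains that reveal one coordinate per query go back to Nemirovski and Yudin (1983). Random rotations extend such bounds to randomized algorithms, as in Simchowitz, El Alaoui and Recht (2018) and Chewi et al. (2023). Dereziński, Epperly and Meyer (2026) treat general linear systems. We use both ideas, but those works count exact products and have no approximate inverse.

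*Smoothing*: Our algorithm combines known tools. These are the smoothing property of multigrid (Hackbusch, 1985), fourth-kind Chebyshev smoothers (Lottes, 2023), and an interpolation inequality of Krein and Lax (Lax, 1954). Our main contribution is the matching lower bound.

### 1.3 Discussion

Our bounds are not running time lower bounds for regression. The Acc-SVRG routine inside FQS also guarantees a small function value, which is a $B$-norm guarantee, and using it removes the factor $\log\kappa$. Our results show that this information cannot be recovered once only Euclidean accuracy is retained. We have not determined the leading constant in Theorem 2.

### 1.4 Organization of the Paper

Section 2 defines the model. Section 3 presents the algorithm, states the non-asymptotic bounds and derives Theorems 1 and 2. Section 4 proves the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural unless marked.

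An *instance* consists of a vector $b$ and symmetric matrices with $I\preceq B\preceq\kappa I$ and $\frac12B\preceq A\preceq2B$. We set $x^*=A^{-1}b$. An algorithm is given $b$, $\kappa$ and $\varepsilon$, and may make two kinds of adaptive queries.

- A *product* returns $Az$ or $Bz$ exactly.
- A *call* $\mathrm{Solve}(r,\delta)$, with $0<\delta\le\frac12$, returns an approximation $y$ to $v=B^{-1}r$. Its precision is $\log(1/\delta)$.

The solver obeys a known criterion, which is one of the following:
$$\text{(F)}\quad\|y-v\|\le\delta\|v\|,\qquad\quad \text{(R)}\quad\|By-r\|\le\delta\|r\|,\qquad\quad\text{(FR)}\quad\text{both}.$$
We put $\theta=\frac12$ for (F) and (R), and $\theta=\frac14$ for (FR). The solver is otherwise arbitrary and may depend on earlier queries. It is *linear* if $y=Z_\delta r$ for fixed matrices $Z_\delta$.

An algorithm has *budget* $(P,Q)$ if it always uses total precision at most $P$ and at most $Q$ products. Other computation is free. It *guarantees* an error bound if it meets that bound with probability at least $\frac12$ for every instance and every admissible solver.

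## 3 The Algorithm and the Main Bounds

### 3.1 Algorithm

For $M\ge1$, define a polynomial $\pi$ of degree $M$ by
$$\pi(\kappa\sin^2t)=\frac{\sin((2M+1)t)}{(2M+1)\sin t},$$
and write $\pi(\lambda)=1-\lambda\varphi(\lambda)$. On $[0,\kappa]$ we have
$$|\pi(\lambda)|\le1,\qquad\sqrt\lambda\,|\pi(\lambda)|\le\sigma\triangleq\frac{\sqrt\kappa}{2M+1}.\tag{1}$$

> **Algorithm 1: Smoothed Inexact Chebyshev Iteration**
>
> **Input:** $b,\kappa,\varepsilon$, and integers $M\ge1$, $m\ge2$
>
> Set $x=0$, $\xi=1/(m\,12^m)$ and $\delta=\xi\sigma^{-2\theta}$
>
> **repeat** $\lceil\log_3(1/\varepsilon)/(m-1)\rceil$ times, **for** each root $\omega$ of the degree-$m$ Chebyshev polynomial of $[\frac12,2]$:
>
> 1. $r=b-Ax$
> 2. Under (F): $y'=\mathrm{Solve}(r,\delta)$ and $y=y'+\varphi(B)(r-By')$
> 3. Under (R) or (FR): $y'=\varphi(B)r$ and $y=y'+\mathrm{Solve}(r-By',\delta)$
> 4. $x\leftarrow x+y/\omega$
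>
> **return** $x$

### 3.2 Main Theorems

**Theorem 3 (Upper bound).** *Let $\kappa\ge(2M+1)^2$ and $0<\varepsilon<1$. Algorithm 1 returns $x$ with $\|x-x^*\|_B\le\varepsilon\|x^*\|_B$ after at most $\frac m{m-1}\log_3(1/\varepsilon)+m$ steps. Each step makes $M+1$ products and one call of precision at most $\theta\log(\kappa/M^2)+3m$.*

*If the solver is linear and obeys (FR), one may instead take $y=\mathrm{Solve}(r,\xi)$. With $m=2$, the total precision is then $O(1+\log(1/\varepsilon))$.*

**Theorem 4 (Lower bound).** *Let $K,T\ge1$ be integers, $0<\gamma\le1$ and $1\le\ell\le\kappa$. Suppose that*
$$P_0\triangleq\theta\log\frac{\kappa}{\ell K^2}-\log\frac{50(3+\log K)}{\sqrt\gamma}>0,\tag{2}$$
*and put $\rho=e^{-4\gamma}/3$. For every algorithm whose budget satisfies $P/P_0+Q/K<T$, there are an instance and a solver such that, with probability greater than $\frac12$, the output $x$ satisfies*
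$$\frac{\|x-x^*\|_B}{\|x^*\|_B}\ge\frac{\rho^T}7\qquad\text{and}\qquad\frac{\|x-x^*\|}{\|x^*\|}\ge\min\Big\{\frac14,\frac{\sqrt\ell\,\rho^T}{13}\Big\}.$$
*The dimension is polynomial in $K$, $T$ and $\log\kappa$. Under (F) or (R), the solver is linear. Under (FR), it obeys the stronger criterion*
$$\|p(B)(y-v)\|\le\delta\|p(B)v\|\quad\text{for every polynomial $p$ of degree at most $K$.}\tag{3}$$

Criteria (F) and (R) are the cases $p=1$ and $p=\lambda$ of (3). So the constant $\frac14$ is not improved by also controlling $\|B^2(y-v)\|$, or any other such error measure of low degree.

**Proof of Theorem 1.** For the upper bound, apply Theorem 3 with $M=\lfloor\kappa^\alpha\rfloor$ and $m=2+\lfloor\min\{\log\kappa,\log(1/\varepsilon)\}^{1/2}\rfloor$. There are $(1+o(1))\log_3(1/\varepsilon)$ steps, so the product budget is met. Each step has precision at most $(\theta(1-2\alpha)+o(1))\log\kappa$.

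For the lower bound, take $\ell=1$, $\gamma=1/\log\kappa$ and $K=\lceil\kappa^\alpha\log\kappa\rceil$. Let $T$ be the largest integer with $\rho^T/7>\varepsilon$. Then
$$P_0=\theta(1-2\alpha)\log\kappa-O(\log\log\kappa),\qquad T=(1-o(1))\log_3(1/\varepsilon),\qquad Q/K=o(T).$$
Theorem 4 forces $P\ge P_0(T-Q/K)$. ∎

**Proof of Theorem 2.** Relative $B$-norm error $\varepsilon/\sqrt\kappa$ implies relative Euclidean error $\varepsilon$. Theorem 3 with $M=1$ and $m=2$ therefore gives the upper bound.

For the lower bound, take $\ell=\kappa^{1/2-\alpha}$, $\gamma=1$ and $K=\lceil\kappa^\alpha\log\kappa\rceil$. Let $T$ be the largest integer with $\sqrt\ell\rho^T/13>\varepsilon$. For large $\kappa$ we have $P_0=\Omega_\alpha(\log\kappa)$, $T=\Omega_\alpha(\log(\kappa/\varepsilon))$ and $Q/K\le T/2$. Theorem 4 forces $P\ge P_0T/2$. ∎

**Proof of Theorem 3.** Let $v=B^{-1}r$. We first show that $\|y-v\|_B\le\xi\|v\|_B$, using (1) and $B\succeq I$.

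Under (F), we have $y-v=\pi(B)(y'-v)$, so $\|y-v\|_B\le\sigma\delta\|v\|\le\xi\|v\|_B$.

In the other two cases, the exact answer to the call is $v'=\pi(B)v$, which satisfies $\|v'\|\le\|v\|_B$ and $\|Bv'\|\le\sigma\|v\|_B$. The error of the call is $e=y-v$. Under (R), $\|e\|_B\le\|Be\|\le\delta\sigma\|v\|_B$. Under (FR), $\|e\|_B^2\le\|e\|\|Be\|\le\delta^2\sigma\|v\|_B^2$. Both give the claim.

For a linear solver obeying (FR), put $E=I-Z_\xi B$. Then $\|E\|\le\xi$ and $\|BEB^{-1}\|\le\xi$. The squared operator $B$-norm of $E$ is the spectral radius of $(B^{-1}E^\top B)E$, which is at most $\xi^2$. The claim follows again.

*Convergence Analysis*: A step maps the error $x-x^*$ by $I-B^{-1}A/\omega$, whose $B$-norm is at most $3$. It then adds a perturbation of $B$-norm at most $4\xi\|x-x^*\|_B$. The product of the $m$ unperturbed maps has $B$-norm at most $2\cdot3^{-m}$. One cycle therefore contracts the error by
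$$2\cdot3^{-m}+(3+4\xi)^m-3^m\le2\cdot3^{-m}+\xi m4^m=3^{1-m}.$$
Finally, $\log(1/\xi)\le3m$ and $2\theta\log\sigma\le\theta\log(\kappa/M^2)$. ∎

## 4 The Lower Bound

### 4.1 Outline

We first consider *span-respecting* players. Such a player queries only vectors in the span $\mathcal S$ of the right-hand side and the earlier answers.

**Definition 5.** A *barrier* consists of a matrix $I\preceq B\preceq\kappa I$, vectors $b,g$ with
$$\|b\|_{B^{-1}}=\|g\|_{B^{-1}}=1,\qquad g^\top B^{-1}b\ge e^{-2\gamma},$$
and a rule for answering calls. We require the following of every span-respecting player who starts from $b$, makes at most $K$ products with $B$, and uses precision at most $P_0$. All answers obey the criterion, and $g\perp\mathcal S$ throughout.

In the next two lemmas, $P_0>0$ is given by (2) with $\ell=1$.

**Lemma 6.** *For each of (F) and (R), there is a barrier of dimension $O(K\log\kappa)$ whose rule is a linear solver obeying the criterion on all inputs.*

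**Lemma 7.** *For criterion (3), with $\theta=\frac14$, there is a barrier of dimension $O(K\log\kappa)$.*

**Lemma 8 (Chaining).** *Under the hypotheses of Theorem 4, there is an instance of dimension $O(TK\log\kappa)$ with the following properties.*

1. *The last coordinate is a diagonal block of $B$ with entry $1$.*
2. *The last coordinate $\tau$ of $x^*$ satisfies $\tau\ge0.64\rho^T$. Also $\|x^*\|_B\le2$ and $\|x^*\|\le\tau+2/\sqrt\ell$.*
3. *There is a solver of the kind stated in Theorem 4 that keeps the last coordinate zero on $\mathcal S$ against every span-respecting player with $P/P_0+Q/K<T$.*

**Lemma 9 (Lifting).** *For every randomized algorithm with such a budget, there are an instance and a solver of the same kind, in polynomially larger dimension, with the same values of $\|x^*\|$ and $\|x^*\|_B$. On this instance, with probability greater than $\frac12$, both $\|x-x^*\|$ and $\|x-x^*\|_B$ are at least $\tau/2$.*

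**Proof of Theorem 4.** By Lemmas 8 and 9, the relative $B$-norm error is at least $\tau/4\ge\rho^T/7$. The relative Euclidean error is at least
$$\frac{\tau/2}{\tau+2/\sqrt\ell}\ge\min\Big\{\frac14,\frac{\tau\sqrt\ell}8\Big\}\ge\min\Big\{\frac14,\frac{\sqrt\ell\rho^T}{13}\Big\}.\qquad∎$$

### 4.2 A Barrier for One Criterion

**Proof of Lemma 6.** Put
$$q=e^{-1/K},\qquad\Lambda=\tfrac12\log\frac{\gamma\kappa}{40K^2},\qquad N=1+\lfloor K\Lambda\rfloor.$$
Then $\Lambda\ge P_0+3$, $\ q^{-2(N-1)}\le\gamma\kappa/(40K^2)$ and $\sum_{i\ge0}q^{2i}\le2K$. Define a tridiagonal matrix $B$ by
$$x^\top Bx=\frac\kappa5\sum_{i<N}(qx_i-x_{i+1})^2+4Kq^{-2(N-1)}x_N^2.$$
The two terms have norms at most $4\kappa/5$ and $\kappa/10$, so $B\preceq\kappa I$.

The substitution $x_i=q^{i-1}w_i$ turns this form into
$$\sum_{i<N}\frac{\kappa q^{2i}}5(w_i-w_{i+1})^2+4Kw_N^2.$$
This is the energy of a path of resistors grounded at its last vertex. Hence
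$$(B^{-1})_{ij}=q^{i+j-2}R_{\max(i,j)},\qquad R_i=\frac1{4K}+\sum_{j=i}^{N-1}\frac5{\kappa q^{2j}}.$$
The $R_i$ decrease in $i$, and $R_1\le(1+\gamma)/(4K)$. It follows that $\operatorname{tr}B^{-1}\le2KR_1\le1$, so $B\succeq I$. After $e_1$ and $e_N$ are normalized in the $B^{-1}$-norm, their $B^{-1}$-inner product is $\sqrt{R_N/R_1}\ge e^{-\gamma/2}$.

*Forward Error*: Let $b$ and $g$ be the normalized $e_1$ and $e_N$. Put $\psi_i=q^{i-1}R_i$. For a tolerance $\delta$, let $L=\lceil K\log(1/\delta)\rceil$ and define the weighted shift
$$Ee_i=\frac{\psi_{i+L}}{\psi_i}\,e_{i+L}\quad(i+L\le N),\qquad Ee_i=0\quad(i+L>N).$$
Then $\|E\|\le q^L\le\delta$, so $Z_\delta=(I-E)B^{-1}$ obeys (F).

In rows $i\ge j$, column $j$ of $B^{-1}$ is proportional to $\psi$. Therefore $(Z_\delta)_{ij}=0$ whenever $i\ge j+L$. A call thus increases the largest index in the support of $\mathcal S$ by at most $L-1\le K\log(1/\delta)$, and a product increases it by at most one. The index never exceeds $1+K+KP_0\le K\Lambda-1<N$, so $g\perp\mathcal S$.

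*Residual*: Exchange $b$ and $g$, and use $Z_\delta^\top$. Since $I-BZ_\delta^\top=E^\top$, this solver obeys (R). The same support argument applies with the coordinates in reverse order. ∎

### 4.3 A Barrier for Both Criteria

We need an elementary interpolation estimate.

**Lemma 10.** *Let $s>0$ and $z_0,z\in[0,s/2]$. There are numbers $L_0,\dots,L_n$ such that every polynomial $p$ of degree at most $n$ satisfies*
$$p(z)=L_0\,p(z_0)+\sum_{j=1}^nL_j\,p(sj^2),$$
*with $|L_0|\le e^{4z_0/s}$ and $|L_j|\le4|z-z_0|/(sj^2)$ for $j\ge1$.*

**Proof.** Take the Lagrange coefficients. We have $|L_0|\le\prod_j(1-z_0/(sj^2))^{-1}\le e^{4z_0/s}$. For $j\ge1$,
$$|L_j|\le\frac{2|z-z_0|}{sj^2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}.$$
The last product equals $2(n!)^2/((n-j)!(n+j)!)$, which is at most $2$. ∎

**Proof of Lemma 7.** Set
$$n=2K,\qquad\mu=\frac{\sqrt\kappa}n,\qquad h=1+\sum_{j=1}^n\frac1j,\qquad\beta=\frac{16h^2}{\gamma\mu},\qquad\eta=\sqrt{2\beta}.$$
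Since $h\le3+\log K$ and $P_0>0$, we have $\mu>1250h^2/\gamma$, $\ \beta<1$ and $P_0\le\log(1/(2\eta))$. Define
$$\lambda_0=1,\quad a_0=\frac\gamma h,\qquad\qquad\lambda_j=\mu^2j^2,\quad a_j=\frac{\gamma}{hj}\quad(1\le j\le n),$$
so that $\sum_{j\ge0}a_j=\gamma$.

The matrix $B$ is diagonal, and its space has two parts. We specify $x=(x_{\rm d},x_{\rm h})$ and put $b=Bx$.

- The *decoy* part has one block for each $j=0,\dots,n$, on which $B=\lambda_jI$. Each block has an orthonormal basis $f_0,\dots,f_J$, where $J=\lfloor P_0/\log2\rfloor$ bounds the number of calls. In block $j$, the vector $x_{\rm d}$ equals $\sqrt{a_j/\lambda_j}\,f_0$.
- The *hidden* part has $n+1$ coordinates, with eigenvalues $\mu,\lambda_1,\dots,\lambda_n$. The corresponding entries of $x_{\rm h}$ are $1/\sqrt\mu$ and $\sqrt{\beta a_j/\lambda_j}$.

All eigenvalues lie in $[1,\kappa]$, and $\|b\|_{B^{-1}}^2\le1+2\gamma$.

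*The Hidden Part Is Small in Polynomial Norms*: Apply Lemma 10 with $s=\mu^2$, $z_0=1$ and $z=\mu$. For $\deg p\le n$, Cauchy–Schwarz gives
$$p(\mu)^2\le\Big(\sum_{j\ge0}\frac{L_j^2\lambda_j}{a_j}\Big)\|p(B)x_{\rm d}\|^2\le\frac h\gamma\Big(4+16\sum_{j=1}^n\frac1j\Big)\|p(B)x_{\rm d}\|^2\le\beta\mu\,\|p(B)x_{\rm d}\|^2.$$
So the first hidden coordinate contributes at most $\beta\|p(B)x_{\rm d}\|^2$ to $\|p(B)x_{\rm h}\|^2$. The other hidden coordinates contribute at most the same amount, by construction. Thus
$$\|p(B)x_{\rm h}\|\le\eta\,\|p(B)x_{\rm d}\|\qquad(\deg p\le2K).\tag{4}$$

*The Vector $g$*: Apply Lemma 10 again, now with $z_0=\mu$ and $z=0$. Let $g$ be supported on the hidden part, with entries $L_0,\dots,L_n$ divided by the corresponding entries of $x_{\rm h}$. Then
$$g^\top p(B)x=p(0)\qquad(\deg p\le2K).\tag{5}$$
In particular $g^\top B^{-1}b=1$. Moreover,
$$\|g\|_{B^{-1}}^2=L_0^2+\sum_{j\ge1}\frac{L_j^2}{\beta a_j}\le e^{8/\mu}+\frac1{h\mu}\sum_{j\ge1}\frac1{j^3}\le e^{9/\mu}\le e^\gamma.$$
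After normalization, $b$ and $g$ have $B^{-1}$-inner product at least $e^{-2\gamma}$. Normalization affects nothing else, so we continue with the unnormalized vectors.

*The Solver*: Let $\delta_t$ be the tolerance of call $t$. Define $d_0=1$ and $d_t^2=\delta_t^2d_{t-1}^2-\eta^2$. Since every tolerance is at most $\frac12$ and $\delta_1\cdots\delta_t\ge e^{-P_0}\ge2\eta$, we have
$$d_t^2\ge(\delta_1\cdots\delta_t)^2-\tfrac43\eta^2>0.$$
Put $\zeta=d_t/d_{t-1}\in(0,1)$. Let $v$ be the exact answer to call $t$, and let $v_j$ be its component in decoy block $j$. The solver returns zero on the hidden part, and in block $j$ it returns
$$y_j=(1-\zeta^2)\,v_j+\zeta\sqrt{1-\zeta^2}\,\|v_j\|\,f_t.$$
The direction $f_t$ has not been used before, so $\|y_j-v_j\|=\zeta\|v_j\|$.

Let $\mathcal Z_j$ be the span of the answers given so far in block $j$, and let $\mathcal Z=\bigoplus_j\mathcal Z_j$. This space is invariant under $B$. Hence every vector of $\mathcal S$ has the form
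$$p(B)b+z,\qquad\deg p\le K,\quad z\in\mathcal Z.$$
Applying (5) to the polynomial $\lambda p(\lambda)$ shows that $g\perp\mathcal S$.

We claim that after $t$ calls,
$$\operatorname{dist}(f_0,\mathcal Z_j)\ge d_t\qquad\text{for every }j.\tag{6}$$
This holds for $t=0$. Before call $t$, let $\phi$ be the component of $f_0$ orthogonal to $\mathcal Z_j$. The exact answer has the form $v=p(B)x+z'$ with $z'\in\mathcal Z$. Thus $v_j\equiv c\phi$ modulo $\mathcal Z_j$ for some scalar $c$, and $\|v_j\|\ge|c|\|\phi\|$.

If $v_j=0$, then $\mathcal Z_j$ does not change. Otherwise, the component of $y_j$ orthogonal to $\mathcal Z_j$ is
$$(1-\zeta^2)\,c\phi+\zeta\sqrt{1-\zeta^2}\,\|v_j\|f_t.$$
The sine of its angle with $\phi$ is at least $\zeta$. The distance in (6) therefore shrinks by a factor no smaller than $\zeta$, which proves the claim.

It remains to verify (3). The hidden part of $v$ is $v_{\rm h}=p(B)x_{\rm h}$. Let $\tilde p$ have degree at most $K$. By (6) before the call, and then by (4),
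$$\|\tilde p(B)v\|\ge d_{t-1}\|(\tilde pp)(B)x_{\rm d}\|\ge\frac{d_{t-1}}\eta\|\tilde p(B)v_{\rm h}\|.$$
Adding the decoy and hidden errors gives
$$\|\tilde p(B)(y-v)\|^2\le\Big(\zeta^2+\frac{\eta^2}{d_{t-1}^2}\Big)\|\tilde p(B)v\|^2=\delta_t^2\|\tilde p(B)v\|^2.\qquad∎$$

### 4.4 Chaining the Barriers

**Proof of Lemma 8.** Take a barrier for the parameter $\kappa/\ell$, multiply its matrix by $\ell$, and rescale its vectors and answers accordingly. Let $B$ be the direct sum of $T$ copies of this matrix, on spaces $H_1,\dots,H_T$, and the entry $1$ on a one-dimensional space $H_{T+1}$.

Write $b_t,g_t$ for the barrier vectors in $H_t$, and let $b_{T+1}$ be the unit vector of $H_{T+1}$. Set
$$A=\frac54B-\frac38\sum_{t=1}^T\big(b_{t+1}g_t^\top+g_tb_{t+1}^\top\big),\qquad b=b_1.$$
Let hats denote multiplication by $B^{-1/2}$, and put $C=\sum_t\hat b_{t+1}\hat g_t^\top$. Then $\|C\|=1$ and
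$$B^{-1/2}AB^{-1/2}=\tfrac54\big(I-0.3(C+C^\top)\big).$$
This matrix has spectrum in $[\frac12,2]$, so the instance is valid and $\|x^*\|_B\le2$. Since $B\succeq\ell I$ on the first $T$ blocks, we also get $\|x^*\|\le|\tau|+2/\sqrt\ell$.

*Size of the Last Coordinate*: We have
$$B^{1/2}x^*=0.8\sum_{k\ge0}0.3^k(C+C^\top)^k\hat b_1.$$
Let $c=\hat g_t^\top\hat b_t\in[e^{-2\gamma},1]$. The matrix $C$ sends each of $\hat b_t,\hat g_t$ to a multiple of $\hat b_{t+1}$, and $C^\top$ sends each to a multiple of $\hat g_{t-1}$, whenever the target block exists. Every such multiplier is $c$ or $1$.

Let $G$ be the adjacency matrix of the path on $T+1$ vertices, and let $w=0.3c$. Summing over walks gives
$$\tau\ge0.8\,[(I-wG)^{-1}]_{T+1,1}=0.8\,w^T\frac{\nu_+-\nu_-}{\nu_+^{T+2}-\nu_-^{T+2}},\qquad\nu_\pm=\frac{1\pm\sqrt{1-4w^2}}2.$$
Here $\nu_+-\nu_-\ge0.8$ and $\nu_+\le\min\{1,\,0.9/c\}$. Hence $\tau\ge0.64\,(c^2/3)^T\ge0.64\rho^T$.

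*The Solver*: We keep a current stage $t$, initially $1$, and maintain
$$\mathcal S\subseteq H_1\oplus\dots\oplus H_{t-1}\oplus\mathcal S_t,$$
where $\mathcal S_t$ is the span in the game against barrier $t$. A call is answered by the barrier's rule on $H_t$ and exactly on the other blocks. Under (F) or (R), we instead use the linear rule on all of $H_1,\dots,H_T$, which gives a single linear solver. The answers obey the criterion because $B$ is block diagonal.

Every query is orthogonal to both $g_t$ and $b_{t+1}$. A product with $A$ therefore contributes nothing beyond $H_t$. Inside $H_t$, it yields only a product with $B$ and a multiple of $b_t$, so we count it as one product in the barrier game.

Suppose that a query would take the current stage above $K$ products or above precision $P_0$. We charge this query to stage $t$, move to stage $t+1$ with $\mathcal S_{t+1}=\operatorname{span}\{b_{t+1}\}$, and then answer it. The answer lies in $H_1\oplus\dots\oplus H_t\oplus\mathcal S_{t+1}$, so the invariant holds.

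Each completed stage is charged more than $K$ products or more than $P_0$ precision. Thus at most $P/P_0+Q/K<T$ stages are completed, and $\mathcal S\perp H_{T+1}$. ∎

### 4.5 Randomized Algorithms

We use a standard property of a Haar-distributed orthogonal matrix $U$. Suppose that values $Uz$ and $U^\top z$ are exposed for adaptively chosen vectors $z$. Conditionally on them, $U$ is a uniformly random isometry between the orthogonal complements of the exposed domain and range.

**Proof of Lemma 9.** Denote the instance of Lemma 8 by $(A_0,B_0,b_0)$, its dimension by $n$, and its solution by $x_0^*$. Let $k=\lceil Q+P/\log2\rceil+1$, which bounds the number of queries plus the output, and let $D=14kn$.

Identify $\mathbb R^{nD}$ with the $n\times D$ matrices, on which $A_0$ and $B_0$ act by left multiplication. Let $A$ and $B$ be the conjugates of these actions by a Haar matrix $U$. Let $b=U(b_0u_1^\top)$ for a fixed unit vector $u_1\in\mathbb R^D$. The solution is $U(x_0^*u_1^\top)$, so its two norms are unchanged.

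We simulate a span-respecting player on the original instance, with span $\mathcal S$. We also maintain a subspace $W\subset\mathbb R^D$, initially zero, and the unit vector $u$ along the projection of $u_1$ onto $W^\perp$. The matrix $U$ is exposed exactly on
$$\mathcal K=\{X+su^\top:\ \text{the rows of }X\text{ lie in }W,\ s\in\mathcal S\}.$$
Given a query $z$, we proceed as follows.

1. Let $z'$ be the component of $z$ orthogonal to $U\mathcal K$. Expose $Y=U^\top z'$, add the row space of $Y$ to $W$, and update $u$. The new $\mathcal K$ contains both $Y$ and the old $\mathcal K$. Expose $U$ on it.
2. Now $U^\top z=X+su^\top$ with $s\in\mathcal S$. Submit $s$ as the same kind of query in the original game, and let $s^+$ be the answer.
3. Add $s^+$ to $\mathcal S$, expose $U(s^+u^\top)$, and return $U(X^++s^+u^\top)$. Here $X^+$ is $A_0X$, $B_0X$ or $B_0^{-1}X$, according to the query. For a linear solver, use $Z_\delta X$ in place of $B_0^{-1}X$.

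Products are answered exactly. The two terms $X$ and $su^\top$ remain orthogonal under any left multiplication, so calls obey the same criterion as before. In the linear case, the solver is the fixed map $U(Z_\delta\otimes I)U^\top$. Everything the algorithm sees is determined by the exposed data.

Apply step 1 also to the output $x$, and write $U^\top x=X+su^\top$. Then
$$\big(U^\top(x-x^*)\big)u=s-\langle u_1,u\rangle x_0^*.$$
The last coordinate of $s$ is zero, so both errors are at least $\langle u_1,u\rangle\tau$.

It remains to show that $u$ stays close to $u_1$. If $Y\ne0$ in step 1, its direction is uniform in $\mathcal K^\perp$. Up to scale, we may therefore write $Y=\chi u^\top+\Gamma$. Here $\chi$ is a standard Gaussian vector in $\mathcal S^\perp$, and $\Gamma$ has $n$ independent standard Gaussian rows in $(W+\mathbb Ru)^\perp$, independent of $\chi$.

The squared projection of $u$ onto the row space of $Y$ is
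$$\chi^\top(\chi\chi^\top+\Gamma\Gamma^\top)^{-1}\chi\le\chi^\top(\Gamma\Gamma^\top)^{-1}\chi.$$
It is almost surely less than $1$, so $u$ remains well defined. The mean of the inverse Wishart distribution gives
$$\mathbb E(\Gamma\Gamma^\top)^{-1}=\frac{I}{D-\dim W-n-2}.$$
Since $\dim W\le kn$, the expected squared projection is at most $n/(D-4kn)=1/(10k)$.

Each update multiplies $\langle u_1,u\rangle^2$ by one minus this squared projection. Hence, at the end, $\mathbb E[1-\langle u_1,u\rangle^2]\le\frac1{10}$. By Markov's inequality, $\langle u_1,u\rangle\ge\frac12$ with probability at least $\frac{13}{15}$. Averaging gives a fixed $U$ for which this event has probability greater than $\frac12$ over the algorithm's randomness. ∎
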